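# Exact Conditions on the Scaling Matrices for Global Convergence of Trust Region Algorithms Using Inexact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carter proved that trust region algorithms converge under a relative error bound on the gradient when the scaling matrices and their inverses are uniformly bounded. We replace these uniform bounds by necessary and sufficient conditions. The objective is bounded below with Lipschitz gradient, the model Hessians are bounded, and the radius is never cut below a fixed fraction of the scaled step length. The singular values of the $k$th scaling matrix lie in an arbitrary prescribed interval. We show that $\liminf\|\nabla f(x_k)\|=0$ is guaranteed exactly when an explicit series diverges, and that its partial sums give the sharp worst-case rate. For Lipschitz Hessians and exact subproblem solutions, a second series gives the exact trade-off between conditioning, gradient error and Hessian error. When radius increases are not capped, we also characterize the intervals that guarantee $\nabla f(x_k)\to0$. A separate sufficient condition, weaker than Carter's, covers his radius rule without the safeguard.

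**Key words.** Unconstrained optimization, trust region methods, inexact gradients, adaptive scaling, global convergence.

## 1. Introduction

**1.1. Trust region algorithms with varying scalings.** To minimize $f:\mathbb R^n\to\mathbb R$, a trust region algorithm moves from $x_k$ by a step that approximately solves

$$\underset{s}{\text{minimize}}\ \ g_k^Ts+\tfrac12s^TB_ks:\quad \|D_ks\|\le\Delta. \tag{1.1}$$

Here $g_k$ approximates $\nabla f(x_k)$, the matrix $B_k$ is symmetric, and the scaling matrix $D_k$ is nonsingular. Carter [1] analyzed these methods under the relative error bound

$$\|D_k^{-T}(g_k-\nabla f(x_k))\|\le\zeta_k\|D_k^{-T}g_k\|,\qquad 0\le\zeta_k\le\zeta<1-\eta_2, \tag{1.2}$$

where $\eta_2$ is a parameter of the ratio test. When $B_k$, $D_k$ and $D_k^{-1}$ are uniformly bounded, his Theorem 4.1 gives

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0. \tag{1.3}$$

His Theorems 4.2 and 4.3 strengthen this to

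$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0, \tag{1.4}$$

assuming in addition either a Euclidean relative error bound or

$$\|D_{k+1}^{-T}\nabla f(x_{k+1})-D_k^{-T}\nabla f(x_k)\|\le\bar L\|x_{k+1}-x_k\|. \tag{1.5}$$

Uniform bounds on the scalings have remained the usual hypothesis. Conn, Gould and Toint [4] treat inexact gradients and iteration-dependent norms, with the norms uniformly equivalent. Recent ellipsoidal methods clip the eigenvalues of the metric [3] or cap its condition number [6]. Moré [8] draws conclusions about the scaled gradient, which need not control $\nabla f(x_k)$ when $D_k$ is unbounded.

More is known about unbounded *model Hessians*. Powell [10] allowed linear growth, Toint [14] used a divergent series condition, and [7] and [11] contain recent developments. We know of no corresponding exact condition on the scalings.

This paper supplies such conditions. Let $0<a_k\le b_k$ be arbitrary sequences, not necessarily monotone, and suppose only that

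$$a_k\|s\|\le\|D_ks\|\le b_k\|s\|\quad\text{for all }s. \tag{1.6}$$

Let $\gamma\ge1$ be the least factor by which the radius must grow after a very successful step. Carter's rule has $\gamma=1$. Define

$$\kappa_k=\frac{b_k}{a_k},\qquad \theta_k=\frac{a_k^2}{b_k},\qquad r_k=\min_{0\le j\le k}\gamma^{k-j}\theta_j,\qquad w_k=\frac{r_k}{b_k}. \tag{1.7}$$

For the algorithm of Section 1.2, under the assumptions of Section 1.4, we prove three results.

1. Property (1.3) is guaranteed if and only if $\sum w_k=\infty$. The worst-case order of $\min_{k\le N}\|\nabla f(x_k)\|$ is $(\sum_{k\le N}w_k)^{-1/2}$.

2. Suppose also that $\nabla^2f$ is bounded and Lipschitz, the subproblems are solved exactly, and $\|B_k-\nabla^2f(x_k)\|\le h_k$ with $\{h_k\}$ bounded. Then (1.3) is guaranteed if and only if $\sum\hat w_k=\infty$, where
$$\nu_k=h_k+\zeta_k^2+\kappa_k^{-1/2},\qquad \hat\theta_k=\frac{\theta_k}{\nu_k},\qquad \hat r_k=\min_{0\le j\le k}\gamma^{k-j}\hat\theta_j,\qquad \hat w_k=\frac{\hat r_k}{b_k}. \tag{1.8}$$

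3. In either setting, (1.4) is guaranteed if and only if $\sup\kappa_k<\infty$ and $\sum\gamma^k/b_k=\infty$.

For example, let $a_k=1$ and $b_k=(k+1)^\alpha$. In the first setting, (1.3) is guaranteed exactly for $\alpha\le1/2$. In the second, exact derivatives raise the threshold to $2/3$, while any fixed positive relative gradient error returns it to $1/2$.

The first criterion differs from the condition $\sum\kappa_k^{-2}=\infty$ that Zoutendijk's theorem [9] gives for preconditioned steepest descent with line searches. Take $a_k=1$, with $b_k=1$ for even $k$ and $b_k=(k+1)^2$ for odd $k$. Then $\sum\kappa_k^{-2}=\infty$ but $\sum w_k<\infty$. Convergence can fail here because each well scaled iteration inherits a small radius from its predecessor.

**1.2. Structure of the algorithm.** We use the nested loop form of [1], so that $k$ counts accepted steps. Write

$$pred_k(s)=-g_k^Ts-\tfrac12s^TB_ks,\qquad ared_k(s)=f(x_k)-f(x_k+s).$$

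**Algorithm (1).** Fix $0<\eta_1\le\eta_2<1$ and $0<\gamma_0\le\gamma_1<1\le\gamma$. Choose $x_0$ and $\Delta_0^0>0$.

For $k=0,1,\dots$ do:

- **(a)** Choose $g_k,B_k,D_k$. Stop if $g_k=0$. Otherwise set $\Delta=\Delta_k^0$.
- **(b)** Compute a trial step $s$ for (1.1), and $\rho=ared_k(s)/pred_k(s)$.
- **(c)** If $\rho<\eta_1$, replace $\Delta$ by a number in $[\gamma_0\min\{\Delta,\|D_ks\|\},\ \gamma_1\Delta]$ and return to (b).
- **(d)** Set $s_k=s$, $\Delta_k=\Delta$ and $x_{k+1}=x_k+s_k$. If $\rho\ge\eta_2$, choose $\Delta_{k+1}^0\ge\gamma\Delta_k$. Otherwise choose $\Delta_{k+1}^0\ge\gamma_0\min\{\Delta_k,\|D_ks_k\|\}$.

End loop.

One admissible choice is the *plain rule*. It multiplies the radius by $\gamma_1$ if $\rho<\eta_1$, leaves it unchanged if $\eta_1\le\rho<\eta_2$, and multiplies it by $\gamma$ if $\rho\ge\eta_2$.

*Carter's rule* chooses the next radius in $(0,\gamma_1\Delta]$, $(0,\Delta]$ or $[\Delta,\gamma_2\Delta]$ in these three cases, where $\gamma_2>1$. For $\gamma=1$, the only requirement we add is the safeguard $\gamma_0>0$. Example 3.2 shows that the first result is false without it, and Theorem 4.6 treats Carter's rule unchanged.

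**1.3. Synopsis.** Section 2 collects the properties of trial steps that we use. Section 3 gives two examples of failure and then bounds how far the inner loop can reduce the radius. Section 4 proves the convergence criteria, and Section 5 summarizes them. The two longer constructions are in the Appendix.

**1.4. Nomenclature and standard assumptions.** Norms are Euclidean. We write

$$e_k=g_k-\nabla f(x_k),\qquad G_k=\|\nabla f(x_k)\|,\qquad \chi_k=\|D_k^{-T}g_k\|,\qquad W_N=\sum_{k=0}^Nw_k.$$

The function $f$ satisfies the *standard assumptions* if it is continuous and bounded below on $\mathbb R^n$, and has a gradient with Lipschitz constant $L>0$ on an open convex set $\Omega$ containing $\{x:f(x)\le f(x_0)\}$.

The parameters of the algorithm, the constant $\zeta$, and the sequences $a_k,b_k,\zeta_k,h_k$ are fixed throughout. The numbers $h_k\ge0$ are bounded.

A *standard run* is an execution of Algorithm (1), in any dimension and from any $x_0$ and $\Delta_0^0$, such that:

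- $f$ satisfies the standard assumptions;
- (1.2) and (1.6) hold;
- all trial steps satisfy the Cauchy condition (2.1) below;
- for some $M>0$,
$$|s^TB_ks|\le M\|D_ks\|^2/a_k^2\quad\text{for all }s\text{ and }k. \tag{1.9}$$

Condition (1.9) holds in particular if $\|B_k\|\le M$.

A *Newton run* is a standard run such that:

- $f\in C^2(\mathbb R^n)$, with $\|\nabla^2f\|\le L$ and $\nabla^2f$ Lipschitz with constant $L_2$;
- $\|B_k-\nabla^2f(x_k)\|\le h_k$;
- all trial steps are OLC steps, as defined in Section 2.3.

For Newton runs we take $M=L+\sup h_k$, so that $\|B_k\|\le M$.

By (1.2), $g_k=0$ if and only if $\nabla f(x_k)=0$. We call a run *weakly convergent* if it stops or satisfies (1.3), and *strongly convergent* if it stops or satisfies (1.4). Finally, $G_k/b_k\le\|D_k^{-T}\nabla f(x_k)\|\le(1+\zeta)\chi_k$ gives

$$\chi_k\ge G_k/(2b_k). \tag{1.10}$$

## 2. Computation of trial steps

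**2.1. Introduction.** The facts in this section are classical. Fix constants $0<c_1\le1\le c_2$, which allow the radius to be matched only approximately.

**2.2. The Cauchy condition.** Let $d_k=-(D_k^TD_k)^{-1}g_k/\chi_k$. Then $\|D_kd_k\|=1$ and $-g_k^Td_k=\chi_k$. We require that each trial step $s$ for the radius $\Delta$ satisfy, for some $\bar\Delta\in[c_1\Delta,c_2\Delta]$,

$$\|D_ks\|\le\bar\Delta,\qquad pred_k(s)\ge pred_k(td_k)\quad\text{for }0\le t\le\bar\Delta. \tag{2.1}$$

The generalized dogleg steps and the OLC steps considered in [1] have this property. By (1.9),

$$pred_k(td_k)\ge\chi_kt-\frac{Mt^2}{2a_k^2}. \tag{2.2}$$

Taking $t=\min\{\bar\Delta,a_k^2\chi_k/M\}$ and using (1.10), we obtain

$$pred_k(s)\ge\frac{G_k}{4b_k}\min\Big\{\bar\Delta,\ \frac{G_k\theta_k}{2M}\Big\}>0. \tag{2.3}$$

In particular $f(x_k)$ decreases, and all iterates lie in $\Omega$.

**2.3. Optimal locally constrained steps.** An *optimal locally constrained* (OLC) step is a global solution of (1.1) with $\Delta$ replaced by some $\bar\Delta\in[c_1\Delta,c_2\Delta]$. In terms of the nondecreasing function

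$$P_k(t)=\max\{pred_k(s):\|D_ks\|\le t\},$$

such a step satisfies

$$pred_k(s)=P_k(\bar\Delta)=P_k(\|D_ks\|). \tag{2.4}$$

All our examples use OLC steps with $\bar\Delta=\Delta$. We identify them by the following result of Gay [5] and Sorensen [12].

**THEOREM 2.1.** *A vector $s$ with $\|D_ks\|\le\Delta$ is a global solution of (1.1) if and only if, for some $\mu\ge0$,*

$$(B_k+\mu D_k^TD_k)s=-g_k,\qquad B_k+\mu D_k^TD_k\succeq0,\qquad \mu(\Delta-\|D_ks\|)=0.$$

For such a step,

$$pred_k(s)=\tfrac12s^T(B_k+\mu D_k^TD_k)s+\tfrac12\mu\|D_ks\|^2\ge\tfrac12\mu\Delta^2. \tag{2.5}$$

## 3. Behavior of the inner loop

**3.1. Introduction.** A model error along a long axis of the trust region can force the radius down, even when the useful direction lies along a short axis. Two examples show the consequences. Their inner loops terminate by Theorem 3.4.

**Example 3.1: slow progress.** Given $\epsilon,Z>0$, let $f(z,y)=\varphi(z)$ on $\mathbb R^2$, where

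$$\varphi'(z)=-\epsilon\quad(z\le Z),\qquad \varphi'(z)=\min\{0,\ z-Z-\epsilon\}\quad(z\ge Z).$$

This function is convex and has $L=1$. With $x_0=0$, we have $f(x_0)-\inf f=\epsilon Z+\epsilon^2/2$. Use exact gradients and

$$B_k=\operatorname{diag}(0,-1),\qquad D_k=\operatorname{diag}(b_k,a_k),$$

so that $M=1$.

Suppose $z_k\le Z$. Theorem 2.1 gives $\mu\ge a_k^{-2}$. The $z$-component of a trial step is therefore $\epsilon/(\mu b_k^2)\le\epsilon a_k^2/b_k^2$. Hence $ared_k(s)\le\epsilon^2a_k^2/b_k^2$, while $pred_k(s)\ge\Delta^2/(2a_k^2)$ by (2.5). The accepted step thus satisfies

$$\Delta_k\le C_0\epsilon\theta_k,\qquad 0<z_{k+1}-z_k\le\Delta_k/b_k,\qquad\text{where }C_0=\sqrt{2/\eta_1}. \tag{3.1}$$

Now use the plain rule with $\Delta_0^0=\epsilon\theta_0$, and take $Z=C_0\epsilon W_N$. Since $\Delta_k\le\gamma^{k-j}\Delta_j$ for $j\le k$, induction gives $\Delta_k\le C_0\epsilon r_k$ and $z_{k+1}\le C_0\epsilon W_k\le Z$ for $k\le N$. Consequently

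$$G_k^2=\epsilon^2=\frac{f(x_0)-\inf f}{C_0W_N+1/2}\qquad(0\le k\le N). \tag{3.2}$$

If $\sum w_k<\infty$, the same argument works with $N=\infty$ and gives $G_k=\epsilon$ for every $k$.

**Example 3.2: unsafeguarded reductions.** Let $a_k=1$ and let $b_k\to\infty$, however slowly. Take the function and matrices of Example 3.1 with $\epsilon=1$ and $Z=\gamma_2/(\gamma_2-1)$. We apply Carter's rule as follows.

Divide the trials into phases $m=1,2,\dots$, ending a phase at each trial with $\rho<\eta_2$. Within a phase, multiply the radius by $\gamma_2$ after each trial. Choose $l_m$ so that $C_0/b_k\le2^{-m}$ for $k\ge l_m$, and start phase $m$ with an admissible radius no larger than $2^{-m}\gamma_2^{-l_m}$.

As long as $z_k\le Z$, every accepted radius in phase $m$ is at most $2^{-m}$. This follows from the starting value if $k<l_m$, and from (3.1) otherwise. These radii form a geometric progression, so their sum is at most $2^{-m}Z$. Since $b_k\ge1$, induction gives $z_k\le Z$ and $G_k=1$ for all $k$.

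**3.2. Ensuring successful termination of the inner loop.** We first deal with the possibility that a trial point lies outside $\Omega$.

**LEMMA 3.3.** *Let $f$ satisfy the standard assumptions and let $f(x)\le f(x_0)$. If $\nabla f(x)^Ts+\frac L2\|s\|^2<0$, then*

$$f(x+s)\le f(x)+\nabla f(x)^Ts+\tfrac L2\|s\|^2.$$

*Proof.* This is the usual Taylor bound if the segment from $x$ to $x+s$ lies in $\Omega$. Otherwise let $\tau\in(0,1]$ be the least number with $x+\tau s\notin\Omega$. The Taylor bound gives $f(x+ts)\le f(x)$ for $0\le t<\tau$. By continuity $f(x+\tau s)\le f(x_0)$, so $x+\tau s\in\Omega$, a contradiction. □

The next result is a quantitative version of [1, Theorem 3.2].

**THEOREM 3.4.** *Let $c_3=(1-\eta_2-\zeta)/(L+M)$. In a standard run, every trial step with $\|D_ks\|\le\frac12c_3G_k\theta_k$ has $\rho\ge\eta_2$. In particular, every inner loop terminates.*

*Proof.* Put $t=\|D_ks\|$, so that $t\le c_3a_k^2\chi_k$ by (1.10). Let

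$$A=-\nabla f(x_k)^Ts-\tfrac L2\|s\|^2=pred_k(s)+e_k^Ts+\tfrac12s^TB_ks-\tfrac L2\|s\|^2.$$

We have $|e_k^Ts|\le\zeta\chi_kt$ and $\|s\|\le t/a_k$. Together with (1.9), (2.1) and (2.2), this gives

$$A-\eta_2\,pred_k(s)\ge(1-\eta_2)\Big(\chi_kt-\frac{Mt^2}{2a_k^2}\Big)-\zeta\chi_kt-\frac{(L+M)t^2}{2a_k^2}\ge t\Big[(1-\eta_2-\zeta)\chi_k-\frac{(L+M)t}{a_k^2}\Big]\ge0.$$

Thus $A>0$, and Lemma 3.3 yields $ared_k(s)\ge A\ge\eta_2\,pred_k(s)$. Termination follows because $t\le c_2\Delta$ and each rejection multiplies $\Delta$ by at most $\gamma_1$. □

For Newton runs, $\theta_k$ can be replaced by $\hat\theta_k$. The difficulty is that (1.2) does not make $\|g_k\|$ comparable to $G_k$ when $\kappa_k$ is large. If the Euclidean error is small, we compare the step with a Euclidean steepest descent step. If it is large, then $\chi_k$ is large, and we compare with a step along $d_k$ shortened in proportion to $\zeta_k$.

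**THEOREM 3.5.** *Consider a Newton run, and fix $\sigma\in(\zeta,1-\eta_2)$. For each $\epsilon>0$ there is $\lambda>0$, independent of $k$, such that the following hold whenever $G_k\ge\epsilon$.*

*(i) For $0\le t\le\lambda\hat\theta_k$,*

$$P_k(t)\ge t\max\Big\{\frac{\epsilon}{4b_k},\ \frac{\zeta_k\chi_k}{\sigma}\Big\}. \tag{3.3}$$

*(ii) Every trial step with $\|D_ks\|\le\lambda\hat\theta_k$ has $\rho\ge\eta_2$.*

*Proof.* Fix $\sigma_0\in(\zeta,\sigma)$ and choose $\lambda>0$ with

$$\lambda\le\frac{\epsilon\sigma_0(\sigma-\sigma_0)}{2M},\qquad \frac{2\lambda+L_2\lambda^2}{\epsilon}\le1-\eta_2-\sigma. \tag{3.4}$$

By (1.8), every $t\in[0,\lambda\hat\theta_k]$ satisfies

$$\frac{h_kt}{a_k^2}\le\frac\lambda{b_k},\qquad \frac{\zeta_k^2t}{a_k^2}\le\frac\lambda{b_k},\qquad \frac{t^2}{a_k^3}\le\frac{\lambda^2}{b_k},\qquad \frac t{b_k}\le\lambda. \tag{3.5}$$

(i) Suppose first that $\zeta_k\chi_k/\sigma\le\epsilon/(4b_k)$. Then $\|e_k\|\le b_k\zeta_k\chi_k\le\epsilon/4$, so $\|g_k\|\ge\epsilon/2$. The step $-(t/b_k)g_k/\|g_k\|$ has scaled length at most $t$. Since $\lambda\le\epsilon/(2M)$,

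$$P_k(t)\ge\frac t{b_k}\Big(\frac\epsilon2-\frac{M\lambda}2\Big)\ge\frac{\epsilon t}{4b_k}.$$

Suppose instead that $\zeta_k\chi_k/\sigma>\epsilon/(4b_k)$. Apply (2.2) at the scaled length $\zeta_kt/\sigma_0\le t$. By (3.5) and (3.4),

$$P_k(t)\ge t\Big[\frac{\zeta_k\chi_k}{\sigma_0}-\frac{M\lambda}{2\sigma_0^2b_k}\Big]\ge t\zeta_k\chi_k\Big[\frac1{\sigma_0}-\frac{2M\lambda}{\sigma_0^2\sigma\epsilon}\Big]\ge\frac{t\zeta_k\chi_k}{\sigma}.$$

In each case we have obtained the larger term in (3.3).

(ii) Put $t=\|D_ks\|$. Taylor's theorem and (3.5) give

$$pred_k(s)-ared_k(s)\le\zeta_k\chi_kt+\frac{h_kt^2}{2a_k^2}+\frac{L_2t^3}{6a_k^3}\le\zeta_k\chi_kt+\frac t{b_k}\Big(\frac\lambda2+\frac{L_2\lambda^2}6\Big).$$

By (3.3) and (3.4), the right side is at most $(1-\eta_2)P_k(t)$. By (2.4), $P_k(t)=pred_k(s)$. □

**3.3. A lower bound on the radius.** The following lemma adapts an argument of Powell [10] to our setting.

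**LEMMA 3.6.** *Let $\lambda>0$, $\vartheta_k>0$ and $R_k=\min_{j\le k}\gamma^{k-j}\vartheta_j$. Suppose that a standard run performs iterations $0,\dots,N$. Suppose also that every trial step of an iteration $k\le N$ with $\rho<\eta_2$ has $\|D_ks\|\ge\lambda\vartheta_k$. Then every radius tried at an iteration $k\le N$ is at least $mR_k$, where*

$$m=\min\{\Delta_0^0/\vartheta_0,\ \gamma_0\lambda/(c_2\gamma)\}.$$

*Proof.* We use induction over the trials, noting that $R_k\le\vartheta_k$ and $R_{k+1}\le\gamma R_k$. The claim holds for $\Delta_0^0$.

If a trial at iteration $k$ has $\rho\ge\eta_2$, the next radius is at least $\gamma mR_k\ge mR_{k+1}$.

If it has $\rho<\eta_2$, then $\Delta\ge\|D_ks\|/c_2$ shows that the next radius is at least

$$\gamma_0\lambda\vartheta_k/c_2\ge\gamma m\vartheta_k\ge m\max\{R_k,R_{k+1}\}.$$

This suffices whether or not the step is accepted. □

## 4. Global convergence

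**4.1. Introduction.** While the gradient stays away from zero, the results of Section 3 make the decrease at iteration $k$ at least a constant multiple of $w_k$, or of $\hat w_k$ for Newton runs. This gives sufficient conditions for (1.3), and examples show that they are necessary. We then turn to (1.4).

**4.2. Replacing the uniform bounds with a divergent series.**

**THEOREM 4.1.** *(i) A standard run that performs iterations $0,\dots,N$ satisfies*

$$\min_{k\le N}G_k^2\le\frac{C\,(f(x_0)-\inf f)}{W_N}. \tag{4.1}$$

*The constant $C$ depends only on the parameters of the algorithm and on $c_1,c_2,\zeta,L,M$ and $\Delta_0^0/(\theta_0G_0)$. For each $N$, some standard run attains this bound up to a factor independent of $N$.*

*(ii) All standard runs are weakly convergent if and only if $\sum_kw_k=\infty$.*

*Proof.* Let $\epsilon=\min_{k\le N}G_k$. By Theorem 3.4, Lemma 3.6 applies with $\vartheta_k=\theta_k$ and $\lambda=c_3\epsilon/2$. Since $\epsilon\le G_0$, for $k\le N$ we have

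$$\Delta_k\ge c_4\epsilon r_k,\qquad c_4=\min\Big\{\frac{\Delta_0^0}{\theta_0G_0},\ \frac{\gamma_0c_3}{2c_2\gamma}\Big\}.$$

Now (2.3) and $\theta_k\ge r_k$ give

$$f(x_k)-f(x_{k+1})\ge\frac{\eta_1}4\min\Big\{c_1c_4,\frac1{2M}\Big\}\,\epsilon^2w_k.$$

Summing over $k\le N$ proves (4.1). Example 3.1 has $L=M=\Delta_0^0/(\theta_0G_0)=1$, so sharpness follows from (3.2) and $W_N\ge w_0$.

If $\sum w_k=\infty$, then (4.1) gives $\inf G_k=0$ in every infinite run. Each $G_k$ is positive, so (1.3) holds. If $\sum w_k<\infty$, Example 3.1 with $N=\infty$ is not weakly convergent. □

**THEOREM 4.2.** *All Newton runs are weakly convergent if and only if $\sum_k\hat w_k=\infty$. When the series converges, failure occurs for a function on $\mathbb R^5$ that depends only on $\gamma_1$.*

*Proof.* Suppose that a Newton run is not weakly convergent. Then it is infinite, and $G_k\ge\epsilon$ for all $k$ and some $\epsilon>0$. Take $\lambda$ from Theorem 3.5. Lemma 3.6 with $\vartheta_k=\hat\theta_k$ gives $\Delta_k\ge m\hat r_k$ for all $k$.

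Let $m'=\min\{c_1m,\lambda\}$, so that $m'\hat r_k\le\min\{c_1\Delta_k,\lambda\hat\theta_k\}$. By (2.4) and (3.3),

$$f(x_k)-f(x_{k+1})\ge\eta_1P_k(m'\hat r_k)\ge\tfrac14\eta_1m'\epsilon\,\hat w_k.$$

Since $f$ is bounded below, $\sum\hat w_k<\infty$. The converse is proved in Section 6.1. □

In this criterion a relative gradient error $\zeta_k$ has the same effect as a Hessian error $\zeta_k^2$. Reducing $h_k+\zeta_k^2$ below $\kappa_k^{-1/2}$ does not enlarge the class of admissible scaling bounds.

**COROLLARY 4.3.** *Let $a_k=1$, $b_k=(k+1)^\alpha$, $\zeta_k=\zeta(k+1)^{-\alpha_1}$ and $h_k=(k+1)^{-\alpha_2}$, where $\zeta>0$ and $\alpha,\alpha_1,\alpha_2\ge0$. All standard runs are weakly convergent if and only if $\alpha\le1/2$. All Newton runs are weakly convergent if and only if*

$$\alpha\le\min\Big\{\frac23,\ \frac12+\alpha_1,\ \frac{1+\alpha_2}2\Big\}.$$

*If instead $\zeta_k\equiv0$ or $h_k\equiv0$, the corresponding term is omitted.*

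*Proof.* Since $\theta_k$ is nonincreasing, $r_k=\theta_k$ and $w_k=(k+1)^{-2\alpha}$. Let $\bar\alpha=\min\{\alpha/2,2\alpha_1,\alpha_2\}$, omitting terms for exact derivatives. Then $\hat\theta_k$ is within constant factors of the nonincreasing sequence $(k+1)^{\bar\alpha-\alpha}$. Hence $\hat w_k$ is within constant factors of $(k+1)^{\bar\alpha-2\alpha}$. Apply Theorems 4.1 and 4.2. □

**4.3. First order stationary point convergence.**

**4.3.1. Safeguarded radius reductions.** The next lemma uses the classical argument of Thomas [13], arranged as in [1, Theorem 4.2]. Applying it to the true gradient avoids (1.5). The radius rule plays no part.

**LEMMA 4.4.** *If $\bar\kappa=\sup\kappa_k<\infty$, then an infinite standard run that satisfies (1.3) has $\nabla f(x_k)\to0$ and $g_k\to0$.*

*Proof.* For the accepted step, $\bar\Delta\ge a_k\|s_k\|$. Hence (2.3) gives

$$f(x_k)-f(x_{k+1})\ge cG_k\min\{\|s_k\|,G_k\},\qquad c=\frac{\eta_1}4\min\Big\{\frac1{\bar\kappa},\frac1{2M\bar\kappa^2}\Big\}.$$

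Given $j$, let $l>j$ be the first index with $G_l\le G_j/2$. Lipschitz continuity implies $\sum_{k=j}^{l-1}\|s_k\|\ge G_j/(2L)$. Therefore

$$f(x_j)-f(x_l)\ge\frac{cG_j}2\sum_{k=j}^{l-1}\min\Big\{\|s_k\|,\frac{G_j}2\Big\}\ge\frac c4\min\Big\{\frac1L,1\Big\}G_j^2.$$

The sequence $f(x_k)$ converges, so $G_j\to0$. Finally, (1.2) and (1.6) give $\|g_k\|\le b_k\chi_k\le\bar\kappa G_k/(1-\zeta)$. □

**THEOREM 4.5.** *The following are equivalent.*

*(i) $\sup_k\kappa_k<\infty$ and $\sum_k\gamma^k/b_k=\infty$.*

*(ii) All standard runs are strongly convergent.*

*(iii) All Newton runs are strongly convergent.*

*The equivalence also holds for runs subject to a cap $\Delta_{k+1}^0\le\gamma_2\Delta_k$, provided $\gamma_2\ge\gamma$ and $a_{k+1}\le\gamma_2a_k$ for all $k$.*

*Proof.* We first compare the series when $\{\kappa_k\}$ is bounded. In that case $\nu_k$ is bounded above and away from zero. With $q_k=b_k/\gamma^k$, both $w_k$ and $\hat w_k$ are then within constant factors of

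$$v_k=\frac{\min_{j\le k}q_j}{q_k}.$$

If $\inf q_k>0$, then $v_k$ is within constant factors of $1/q_k$. If $\inf q_k=0$, then $v_k=1$ infinitely often, and both $\sum v_k$ and $\sum1/q_k$ diverge. So $\sum w_k$, $\sum\hat w_k$ and $\sum\gamma^k/b_k$ converge or diverge together.

It follows from Theorem 4.1 and Lemma 4.4 that (i) implies (ii). Newton runs are standard runs, so (ii) implies (iii).

Suppose that (i) fails. If $\{\kappa_k\}$ is bounded, then $\sum\hat w_k<\infty$, and the run of Section 6.1 violates (iii). If $\{\kappa_k\}$ is unbounded, the run of Section 6.2 violates (iii). Both runs satisfy $\Delta_{k+1}^0\le\max\{\gamma,a_{k+1}/a_k\}\Delta_k$, which proves the last assertion. □

**4.3.2. Carter's radius rule.** Theorem 3.4 and Lemma 4.4 do not use the safeguard $\gamma_0>0$. They therefore also apply to the algorithm of [1].

**THEOREM 4.6.** *Let a run satisfy the hypotheses of a standard run, except that the radius follows Carter's rule. Suppose that*

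$$\sup_k\kappa_k<\infty,\qquad \sup_k\frac{b_k}{b_{k+1}}<\infty,\qquad \sum_k\frac1{b_k}=\infty.$$

*Then either the run stops at a stationary point, or $\nabla f(x_k)\to0$ and $g_k\to0$.*

*Proof.* By Lemma 4.4, it suffices to exclude an infinite run with $G_k\ge\epsilon>0$ for all $k$. In such a run, (2.3) gives

$$f(x_k)-f(x_{k+1})\ge\frac{\eta_1\epsilon}4\min\Big\{\frac{c_1\Delta_k}{b_k},\ \frac\epsilon{2M\bar\kappa^2}\Big\},$$

and hence $\sum\Delta_k/b_k<\infty$.

The first trial step of iteration $k+1$ has scaled length at most $c_2\gamma_2\Delta_k$. This is $o(b_k)$, and therefore $o(b_{k+1})$. On the other hand, $\theta_{k+1}\ge b_{k+1}/\bar\kappa^2$. By Theorem 3.4, this first trial has $\rho\ge\eta_2$ for all large $k$. Thus $\Delta_k$ is eventually nondecreasing, so $\sum1/b_k<\infty$, a contradiction. □

With constant $a_k$ and $b_k$, this recovers Carter's conclusions without (1.5). We claim no novelty for that special case; compare [4]. The theorem also allows well conditioned scalings whose size grows linearly or decays geometrically.

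## 5. Conclusion

**5.1. Summary of results.** For Algorithm (1) under the error bound (1.2), we have determined which bounds on the singular values of the scalings guarantee convergence. For (1.3), the condition is $\sum w_k=\infty$ for standard runs and $\sum\hat w_k=\infty$ for Newton runs. Both permit unbounded condition numbers. For (1.4), the condition numbers must be bounded, and the only further requirement is $\sum\gamma^k/b_k=\infty$.

**5.2. Final remarks.** The necessity statements are worst-case statements over all runs that obey (1.6). A particular method for generating $D_k$ may converge when the relevant series is finite, because it also controls the directions of the axes.

Two questions are not settled here. We have not determined the sharp rate for Newton runs. Also, the example of Section 6.2 has unbounded iterates, so it does not show that bounded condition numbers are needed for (1.4) when the level set is compact.

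## 6. Appendix

**6.1. Proof of necessity in Theorem 4.2.** Assume $\sum\hat w_k<\infty$. Write $x=(p,u,y)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, and let

$$f(x)=\tfrac12\|p\|^2+\phi(u),\qquad \phi(u)=u_1u_2+K\frac{\|u\|^3}{1+\|u\|},\qquad K=\frac{102}{\gamma_1(1-\gamma_1)^3}.$$

The function $\|u\|^3/(1+\|u\|)$ is $C^2$, with zero gradient and Hessian at the origin. Its second and third derivatives are bounded on $u\ne0$. So $\nabla^2f$ is bounded and Lipschitz. Since $|u_1u_2|\le\|u\|^2/2$, the inequality $\phi(u)<0$ forces $\|u\|<1/10$. Hence $\phi\ge-1/200$.

At points with $u=0$,

$$\nabla f=(p,0,0),\qquad \nabla^2f=\operatorname{diag}(I,Q,0),\qquad Q=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

We use the plain rule and start at $x_0=((1,0),0,0)$. Let $C_1=12/\sqrt{\eta_1}$, and choose $\delta\in(0,1/8]$ with

$$\frac{C_1}{\delta\sup_k\nu_k}\ge\Big(\frac4{\gamma_1}\Big)^4.$$

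Put $\delta_k=\min\{\gamma^k\Delta_0^0,\ C_1\hat r_k\}/b_k$. Each $\delta_k$ is at most $C_1\hat w_k$ and tends to zero with $\Delta_0^0$. By dominated convergence, we can fix $\Delta_0^0>0$ so that $\sum\delta_k\le\delta$.

We shall choose the models inductively so that

$$\text{the }u\text{-component of }x_{k+1}\text{ is }0,\qquad \Delta_k\le C_1\hat r_k,\qquad ared_k(s_k)\le\delta_k. \tag{6.1}$$

The total decrease is then at most $1/8$. Every iterate has the form $(p,0,y)$ with

$$3/4\le\|p\|^2\le1, \tag{6.2}$$

so the run is not weakly convergent.

Assume (6.1) for all earlier iterations. Then (6.2) holds at $x_k=(p,0,y)$. With $\hat r_{-1}=\infty$, we also have

$$\Delta_k^0\le\min\{\gamma^k\Delta_0^0,\ C_1\gamma\hat r_{k-1}\},\qquad \hat r_k=\min\{\gamma\hat r_{k-1},\hat\theta_k\}. \tag{6.3}$$

We drop the subscript $k$ from $a,b,\kappa,h,\nu,\hat\theta$, and write steps as $s=(s_p,s_u,s_y)$.

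For $0<\Delta\le b/8$, define

$$s_p(\Delta)=-\frac\Delta b\frac p{\|p\|},\qquad \mu(\Delta)=\frac{\|p\|-\Delta/b}{b\Delta}.$$

By (6.2),

$$(1+\mu(\Delta)b^2)\,s_p(\Delta)=-p,\qquad \frac1{2b\Delta}\le\mu(\Delta)\le\frac1{b\Delta},\qquad \mu(\Delta)b^2>1. \tag{6.4}$$

With exact derivatives, the step $(s_p(\Delta),0,0)$ has $\rho=1$ and decreases $f$ by at most $\Delta/b$.

*(a) The incoming radius is small.* Suppose $\Delta_k^0\le C_1\hat\theta$. By (6.3), $\Delta_k^0\le C_1\hat r_k$ and $\Delta_k^0/b\le\delta_k\le1/8$. Take $D_k=bI$ and exact derivatives. By (6.4) and Theorem 2.1, the step $(s_p(\Delta_k^0),0,0)$ solves the subproblem. It is accepted, and (6.1) holds.

From now on let $\Delta_k^0>C_1\hat\theta$. Then (6.3) gives $\hat r_k=\hat\theta$ and $\delta_k=C_1\hat\theta/b=C_1/(\kappa^2\nu)$. Since $\delta_k\le\delta$,

$$\kappa^2\nu\ge96,\qquad \sqrt\kappa\ge4/\gamma_1. \tag{6.5}$$

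It now suffices to arrange that the accepted step has

$$s_u=0,\qquad \Delta_k\le C_1\hat\theta,\qquad ared_k(s_k)\le C_1\hat\theta/b. \tag{6.6}$$

At least one of the three terms of $\nu$ is no less than $\nu/3$. We treat these cases in turn. In each case the inner loop terminates by Theorem 3.4.

*(b) The Hessian error dominates: $h\ge\nu/3$.* Take the exact gradient and

$$B_k=\operatorname{diag}(I,Q,-h),\qquad D_k=\operatorname{diag}(b,b,b,b,a).$$

For every trial, Theorem 2.1 gives $\mu\ge h/a^2$. Thus $\mu b^2\ge h\kappa^2>1$ by (6.5). The block $Q+\mu b^2I$ is positive definite, so $s_u=0$. Also $s_p=-p/(1+\mu b^2)$, and hence

$$ared_k(s)\le\|s_p\|\le\frac1{h\kappa^2}\le\frac{3\hat\theta}b.$$

By (2.5), $pred_k(s)\ge h\Delta^2/(2a^2)$. Acceptance therefore forces

$$\Delta\le\sqrt{2/\eta_1}\,\frac{a^2}{hb}\le3\sqrt{2/\eta_1}\,\hat\theta\le C_1\hat\theta.$$

This proves (6.6).

*(c) The gradient error dominates: $\zeta_k^2\ge\nu/3$.* Here $\zeta_k\kappa\ge4$ by (6.5). Choose orthonormal coordinates in the $p$-plane in which

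$$p=(p_1,p_2),\qquad p_2>0,\qquad p_1=\frac{2p_2}{\zeta_k\kappa}\le\frac{p_2}2.$$

Then $p_2^2\ge3/5$ by (6.2). In these coordinates take the exact Hessian and

$$g_k=(p_1,-p_2,0,0,0),\qquad D_k=\operatorname{diag}(a,b,b,b,b).$$

Condition (1.2) holds because $\|D_k^{-T}e_k\|=2p_2/b=\zeta_kp_1/a\le\zeta_k\chi_k$.

For every trial, the $u$-block in Theorem 2.1 forces $\mu b^2\ge1$. Thus $\|D_ks\|=\Delta$, $s_y=0$, and $s_p=(\xi_1,\xi_2)$ with

$$\xi_1=-\frac{p_1}{1+\mu a^2},\qquad \xi_2=\frac{p_2}{1+\mu b^2}>0.$$

Moreover,

$$ared_k(s)\le\tfrac12p_1^2-p_2\xi_2-\phi(s_u).$$

If $\mu b^2=1$, the right side is at most $-\frac38p_2^2+\frac1{200}<0$, and the step is rejected.

The accepted step therefore has $\mu b^2>1$, so $s_u=0$. Its actual reduction is positive, so $\xi_2\le p_1^2/(2p_2)$. Consequently

$$\Delta_k\le ap_1+\frac{bp_1^2}{2p_2}\le\frac{4b}{(\zeta_k\kappa)^2}\le12\hat\theta,\qquad ared_k(s_k)\le\frac{p_1^2}2\le\frac2{(\zeta_k\kappa)^2}\le\frac{6\hat\theta}b.$$

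This proves (6.6).

*(d) The third order term dominates: $\kappa^{-1/2}\ge\nu/3$.* Now

$$\frac a{3\sqrt\kappa}\le\hat\theta\le\frac a{\sqrt\kappa}. \tag{6.7}$$

Let $\Delta_*$ be the first of the numbers $\Delta_k^0,\gamma_1\Delta_k^0,\gamma_1^2\Delta_k^0,\dots$ that does not exceed $\hat\theta$. Then $\gamma_1\hat\theta<\Delta_*\le\hat\theta\le b/8$. Put $\mu=\mu(\Delta_*)$ and $\beta=1/(\mu a)$. By (6.4), (6.5) and (6.7),

$$a\le\tfrac13\gamma_1a\sqrt\kappa\le\kappa\Delta_*\le\beta\le2\kappa\Delta_*\le2a\sqrt\kappa\le b.$$

We may therefore take $D_k=\operatorname{diag}(b,b,a,\beta,b)$, together with exact derivatives.

The $u$-block of $B_k+\mu D_k^TD_k$ is

$$\begin{pmatrix}a/\beta&1\\1&\beta/a\end{pmatrix}.$$

It is positive semidefinite, with null vector $(1/a,-1/\beta)$. By Theorem 2.1, for every $\Delta\ge\Delta_*$ a global solution of the subproblem is

$$s=\Big(s_p(\Delta_*),\ \frac\tau{\sqrt2}\Big(\frac1a,-\frac1\beta\Big),\ 0\Big),\qquad \tau=\sqrt{\Delta^2-\Delta_*^2}.$$

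We use these solutions as trial steps. The one for $\Delta=\Delta_*$ has $\rho=1$ and satisfies (6.6). It remains to show that all earlier trials are rejected.

An earlier radius has $\Delta>\hat\theta$ and $\Delta_*\le\gamma_1\Delta$. So $\tau\ge\Delta-\Delta_*\ge(1-\gamma_1)\hat\theta$. We have

$$ared_k(s)\le\frac{\Delta_*}b+\frac{\mu\tau^2}2-K\frac{\|s_u\|^3}{1+\|s_u\|}.$$

By (6.4) and (6.7), the sum of the first two terms is at most

$$\Big[\frac1{(1-\gamma_1)^2}+\frac1{2\gamma_1}\Big]\frac{\tau^2}{b\hat\theta}\le\frac6{\gamma_1(1-\gamma_1)^2}\,\frac{\tau^2}{a^2\sqrt\kappa}.$$

For the last term, note that $\|s_u\|\ge\tau/(\sqrt2a)\ge(1-\gamma_1)/(3\sqrt{2\kappa})$, and that this final number is less than one. Hence

$$\frac{\|s_u\|^3}{1+\|s_u\|}\ge\tfrac12\|s_u\|^2\min\{1,\|s_u\|\}\ge\frac{1-\gamma_1}{17}\,\frac{\tau^2}{a^2\sqrt\kappa}.$$

The choice of $K$ gives $ared_k(s)\le0$, so the step is rejected. This completes the induction. □

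**6.2. The example for Theorem 4.5.** Assume $\sup\kappa_k=\infty$. We construct a Newton run in $\mathbb R^2$, with exact gradients and Hessians, in which $G_k=1$ infinitely often. As in the examples of Yuan [15] and Cartis, Gould and Toint [2], we prescribe the iterates first and then interpolate.

Choose an infinite index set $J$, containing no two consecutive integers, with $\sum_{k\in J}1/\kappa_k<\infty$. Let $\mathbf i,\mathbf j$ be the coordinate vectors. Set

$$x_0=0,\qquad \Delta_0^0=2a_0,\qquad \Delta_{k+1}^0=\max\{\gamma\Delta_k,\ 2a_{k+1}\}.$$

*(a) Iterations outside $J$.* Take $D_k=a_kI$, $g_k=-2^{-k}\mathbf i$ and $B_k=2^{-k}I$. The first trial step is $\mathbf i$, and we designate it as $s_k$. Its predicted reduction is $2^{-k-1}$.

*(b) Iterations in $J$.* Take $B_k=0$, and write $a=a_k$, $b=b_k$. We use the extremal configuration of the Kantorovich inequality. Let $U$ be the rotation that takes $(b,a)^T/\sqrt{a^2+b^2}$ to $\mathbf j$, and set

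$$D_k=U\operatorname{diag}(a,b)\,U^T,\qquad g_k=-\frac{U(a,b)^T}{\sqrt{a^2+b^2}}.$$

Then $-(D_k^TD_k)^{-1}g_k$ is a positive multiple of $\mathbf j$, and

$$\|g_k\|=1,\qquad -g_k^T\mathbf j=\frac{2ab}{a^2+b^2}\le\frac2{\kappa_k},\qquad a\le\|D_k\mathbf j\|\le\sqrt2\,a.$$

The solution for the radius $\Delta$ is $\ell\mathbf j$, where $\ell=\Delta/\|D_k\mathbf j\|$. At the first trial, $\ell\ge\sqrt2$. Multiply the radius by $\gamma_1$ as long as $\ell\ge2/\gamma_1$. Designate the last step as $s_k$, and the earlier ones as rejected. Then $\|s_k\|\ge1$ and $pred_k(s_k)\le4/(\gamma_1\kappa_k)$.

In both (a) and (b) we have $\Delta_k\ge2a_k$, because either $\Delta_k=\Delta_k^0$ or the accepted step has $\ell\ge2$. It follows that $\Delta_{k+1}^0\le\max\{\gamma,a_{k+1}/a_k\}\Delta_k$.

*(c) The function.* Set $f_0=0$ and $f_{k+1}=f_k-pred_k(s_k)$. The predicted reductions are summable, so $\{f_k\}$ is bounded.

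Distinct iterates are at least one unit apart. A rejected trial point of an iteration $k\in J$ lies on the vertical line through $x_k$ and $x_{k+1}$. It lies beyond $x_{k+1}$ by at least $(1/\gamma_1-1)\|s_k\|\ge1-\gamma_1$. Since $k\pm1\notin J$, all other iterates are at least one unit from that line. Thus every rejected point is at least $1-\gamma_1$ from every iterate.

Let $\omega\in C^\infty(\mathbb R^2)$ equal one near the origin and vanish outside the ball of radius $(1-\gamma_1)/3$. Define

$$f(x)=1+\sum_k\omega(x-x_k)\Big[f_k-1+g_k^T(x-x_k)+\tfrac12(x-x_k)^TB_k(x-x_k)\Big].$$

The supports are disjoint and the coefficients are bounded. So $f$ is smooth, and $f$ and each of its derivatives are bounded. Moreover,

$$f(x_k)=f_k,\qquad \nabla f(x_k)=g_k,\qquad \nabla^2f(x_k)=B_k.$$

At each point designated as rejected, $f=1>f_k$, so $\rho<0$. Each step designated as $s_k$ has $\rho=1$. The prescribed sequence is therefore a Newton run for $f$, and $G_k=1$ for all $k\in J$. □
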